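# A sharp refinement condition for gradient methods on nested discretizations of analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how slowly a discretization may be refined during a gradient method in Hilbert space if the iterates, and not only the gradients, are to converge. Let the objective be analytic and bounded below, and let its Hessian at a cluster point be a compact perturbation of a uniformly positive operator. For Galerkin steepest descent with standard step sizes $\alpha_k$ and approximation errors $\tau_k$, we prove convergence when $\sum\alpha_k\tau_k^2<\infty$, however degenerate the cluster point is. The condition is sharp for every coercive analytic problem of optimal control type with a nonisolated local minimizer: if the series diverges and the steps are small, some nested subspaces of that accuracy produce bounded iterates without a limit. In an example with piecewise constant controls, solving the discrete problems too accurately destroys convergence.

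**Keywords:** mesh refinement, nonmonotone line search, Galerkin method, Łojasiewicz–Simon inequality.

## 1. Descent methods on nested subspaces

We consider the minimization of a function $f:X\to\mathbb R$ on a real Hilbert space by methods which refine the discretization as they proceed. Iteration $k$ works in a finite-dimensional space $X_k$, where

$$X_0\subset X_1\subset\dots\subset X,\qquad \overline{\textstyle\bigcup_k X_k}=X. \tag{1}$$

Consecutive spaces may coincide. Let $P_k$ be the orthogonal projection onto $X_k$ and $Q_k=I-P_k$. The basic example is the **Galerkin steepest descent method**

$$x_{k+1}=x_k-\alpha_kP_k\nabla f(x_k),\qquad x_0\in X_0. \tag{2}$$

Sachs and Sachs (2011, Theorem 6) treat such methods within their theory of nonmonotone line searches. If the discrete gradients have errors $\tau_k$, the step sizes are square summable but not summable, and

$$\sum_k\alpha_k\tau_k<\infty, \tag{3}$$

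they obtain $\nabla f(x_k)\to0$. When the solutions form a continuum, for instance because of a symmetry, this leaves open whether the iterates settle down. Each mesh favors the solutions which it approximates best, and the iterates may follow these changing preferences forever. How fast must one refine to prevent this?

Convergence theories for nonconvex problems with refinement usually concern stationarity measures or subsequences, see Polak (1997), Ziems and Ulbrich (2011) and Heid and Wihler (2021). For convex problems one can use the distance to a solution, as in Kaplan and Tichatschke (1994). For analytic functions, Absil, Mahony and Andrews (2005) prove convergence of the iterates under an angle condition, which (2) violates once a discrete problem is almost solved. Frankel, Garrigos and Peypouquet (2015) admit summable additive errors, which for constant steps leads back to (3). The results of Huang and Takáč (2001) and Chill and Jendoubi (2003) on forced gradient flows likewise use integrable forcing.

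Our goal is to show that for analytic problems the exact condition is

$$\sum_k\alpha_k\tau_k^2<\infty. \tag{4}$$

Squared Galerkin errors are classical for a fixed discrete problem, see Sloan (1976), Brezzi, Rappaz and Raviart (1981) and Meyer and Rösch (2004), and we use the duality idea behind these results. It is also familiar from multiple eigenvalues that exact discrete solutions need not converge individually (Boffi, 2010). To our knowledge, neither the sufficiency of (4) for nonconvex problems nor its necessity has been shown before.

Section 2 contains the general convergence theorem. It is applied to three step size rules in Section 3, and Section 4 gives a variant for other descent directions. Section 5 verifies the hypotheses for problems of optimal control type. In Section 6 we compute the drift which the discretization causes along a set of minimizers. This yields the necessity of (4) in Section 7 and two exact thresholds for a standard discretization in Section 8.

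## 2. Local setting and convergence theorem

Throughout, $f$ is real analytic and bounded below, and $H(x)$ is its Hessian. The letter $C$ denotes constants independent of the iteration index.

We call a stationary point $x_*$ **elliptic** if $H(x_*)$ is the sum of a uniformly positive and a compact operator. It may be a saddle point and need not be isolated. Since $H(x_*)$ is then a Fredholm operator, the Łojasiewicz–Simon inequality holds (Chill, 2003; Feehan and Maridakis, 2020): with $f_*=f(x_*)$ and some $\theta\in(1/2,1)$,

$$|f(x)-f_*|^\theta\le C\|\nabla f(x)\| \tag{5}$$

on a ball around $x_*$. We take the ball so small that $\nabla f$ is Lipschitz continuous on it. Our first lemma bounds the length of a perturbed descent path.

**Lemma 1** *Let $y_k,\dots,y_l$ lie in this ball and put $\gamma_j=\|\nabla f(y_j)\|$, $D_j=f(y_j)-f_*$. Suppose that $0<\alpha_j\le\alpha_{max}$, $\eta_k\ge\dots\ge\eta_l>0$ and*

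$$\|y_{j+1}-y_j\|\le\alpha_j(\gamma_j+\eta_j),\qquad D_{j+1}-D_j\le\frac{\alpha_j}{2}(\eta_j^2-\gamma_j^2). \tag{6}$$

*Then, with $C$ depending only on $f$, the ball and $\alpha_{max}$,*

$$\sum_{j=k}^{l-1}\alpha_j\gamma_j\le C\Big((D_k)_+^{1-\theta}+(-D_l)_+^{1-\theta}+\eta_k^{1/\theta-1}+\sum_{j=k}^{l-1}\alpha_j\eta_j\Big).$$

*Proof.* Let $\Psi(D,\eta)=\int_0^D(|s|^\theta+\eta)^{-1}ds$. We have $\gamma_{j+1}\le C(\gamma_j+\eta_j)$. By (5), every $s$ between $D_j$ and $D_{j+1}$ therefore satisfies $\eta_j\le|s|^\theta+\eta_j\le C_0(\gamma_j+\eta_j)$. The mean value theorem gives

$$\Psi(D_{j+1},\eta_j)-\Psi(D_j,\eta_j)\le\frac{\alpha_j\eta_j}{2}-\frac{\alpha_j\gamma_j^2}{2C_0(\gamma_j+\eta_j)}\le\frac{\alpha_j\eta_j}{2}-\frac{\alpha_j(\gamma_j-\eta_j)}{2C_0}.$$

Moreover, $|\partial_\eta\Psi|\le\int_0^\infty(s^\theta+\eta)^{-2}ds=C\eta^{1/\theta-2}$. As $\eta_j$ is monotone, the changes of $\Psi$ due to its second argument add up to at most $C\eta_k^{1/\theta-1}$. Now sum over $j$ and use that $\Psi$ has the sign of $D$ and $|\Psi|\le|D|^{1-\theta}/(1-\theta)$. ∎

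Next we define the approximation errors. The kernel $N$ of $H(x_*)$ is finite-dimensional, and the rest of the spectrum is bounded away from zero. For $x$ near $x_*$, let $\Pi(x)$ be the spectral projection of $H(x)$ for the eigenvalues near zero, so that $\Pi_*=\Pi(x_*)$ projects onto $N$. By the Riesz integral formula, $\Pi$ is smooth. So are

$$R=(H+\Pi)^{-1}(I-\Pi),\qquad \Phi(x)=x-R(x)\nabla f(x),$$

and $RH=HR=I-\Pi$. Thus $\Phi$ is a Newton step in the nondegenerate directions.

By the implicit function theorem, for small $v\in N$ there is a unique point $m(v)\in x_*+v+N^\perp$ near $x_*$ with $\nabla f(m(v))\in N$, and $m$ is analytic. All stationary points near $x_*$ have this form. A positive nonincreasing null sequence $\tau_k$ is called a sequence of **approximation errors at $x_*$** if

$$\|Q_km(v)\|+\|Q_k\Pi(m(v))\|\le C\tau_k\quad\text{for all $v$ in a neighborhood of $0$ in $N$.} \tag{7}$$

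**Lemma 2** *Under (7) there is a ball $U$ around $x_*$ such that, for large $k$, $x\in U\cap X_k$ and $g=P_k\nabla f(x)$,*

$$\|\nabla f(x)\|+\|Q_k\Pi(x)\|\le C(\|g\|+\tau_k), \tag{8}$$

$$\|\nabla f(\Phi(x))-\Pi(x)g\|+|f(\Phi(x))-f(x)|\le C(\|g\|^2+\tau_k^2), \tag{9}$$

$$|f(x)-f_*|\le C(\|g\|^{1/\theta}+\tau_k^2). \tag{10}$$

*Proof.* The operator $G=H(x_*)+\Pi_*$ is invertible. For large $k$,

$$\|w\|\le C(\|P_kGw\|+\|Q_kw\|)\quad\text{for all }w\in X. \tag{11}$$

Otherwise there are $k_i\to\infty$ and unit vectors $w_i$ for which both norms on the right tend to zero. Then $Gw_i$, and hence $w_i$, tends weakly to zero, and $\langle Gw_i,w_i\rangle\to0$. This contradicts ellipticity.

Put $m=m(\Pi_*(x-x_*))$ and $w=(x-m)+\nabla f(m)$. The two summands lie in $N^\perp$ and $N$, so $Gw=H(x_*)(x-m)+\nabla f(m)$. If $U$ is small, this differs from $\nabla f(x)$ by an arbitrarily small multiple of $\|w\|$. The invertibility of $G$ gives

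$$\|x-m\|+\|\nabla f(m)\|\le C\|\nabla f(x)\|\quad\text{for all }x\in U. \tag{12}$$

For $x\in X_k$ we have $\|Q_kw\|\le C\tau_k$ by (7). Hence (11) bounds the left side of (12) by $C(\|g\|+\tau_k)$. Now (8) follows from (7) and the Lipschitz continuity of $\nabla f$ and $\Pi$.

By Taylor's formula, $\nabla f(\Phi(x))-\Pi(x)\nabla f(x)$ and $f(\Phi(x))-f(x)$ are $O(\|\nabla f(x)\|^2)$. Since $\Pi(x)$ is self-adjoint,

$$\|\Pi(x)(\nabla f(x)-g)\|\le\|Q_k\Pi(x)\|\,\|\nabla f(x)\|.$$

Thus (8) implies (9). In particular $\|\nabla f(\Phi(x))\|\le C(\|g\|+\tau_k^2)$. Applying (5) at $\Phi(x)$ and using $1<1/\theta<2$, we obtain (10). ∎

Estimate (10) is a mesh independent form of (5). A direct application of (5) at $x$ would give the error $\tau_k^{1/\theta}$, which is close to $\tau_k$ for very degenerate problems.

We now consider iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad x_k,d_k\in X_k,\qquad 0<\alpha_k\le\alpha_{max},\qquad\sum_k\alpha_k=\infty, \tag{13}$$

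and write $g_k=P_k\nabla f(x_k)$. The function values need not decrease. We only require, for some $\varrho>0$,

$$f(x_{k+1})+\mu_{k+1}\le f(x_k)+\mu_k-\varrho\alpha_k\|g_k\|^2,\qquad 0\le\mu_k\to0. \tag{14}$$

Cluster points and convergence refer to the norm of $X$. Note that if the steps which start in some neighborhood of a cluster point have finite total length, then the whole sequence converges to that point.

**Lemma 3** *Assume (13), (14) and $\|d_k\|\le C(1+\|g_k\|)$. Then $f(x_k)$ converges, $\sum\alpha_k\|g_k\|^2<\infty$, and every cluster point is stationary.*

*Proof.* The first two claims follow from (14). A nonstationary cluster point has a neighborhood in which $1/C\le\|g_k\|\le C$ for large $k$, by (1). The steps starting there have summable step sizes and finite total length. So the sequence eventually stays in this neighborhood, which contradicts $\sum\alpha_k=\infty$. ∎

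**Theorem 1** *Assume (13), (14) and $\|d_k+g_k\|\le\varepsilon_k$ with nonincreasing $\varepsilon_k$. Let $x_*$ be an elliptic cluster point with approximation errors $\tau_k$. If*

$$\sum_k\alpha_k(\tau_k^2+\varepsilon_k+\mu_k)<\infty, \tag{15}$$

*then $x_k\to x_*$.*

The proof follows the points $\Phi(x_k)$. Removing fast variables by such a map is a known device, see Katzenberger (1991).

*Proof.* The numbers $E_k=f(x_k)+\mu_k-f_*$ decrease to zero, and $E_k-E_{k+1}\ge\varrho\alpha_k\|g_k\|^2$. Since $H(x_*)\Pi_*=0$, there is a ball $U'$ around $x_*$, smaller than $U$, such that $\|H(y)\Pi(x)\|\le1/(2\alpha_{max})$ for $x\in U'$ and $y$ in the convex hull of $\Phi(U')$. Let $\mathcal J$ be the set of sufficiently large $k$ with $x_k\in U'$.

By (10), every $k\in\mathcal J$ satisfies

$$E_k\le C(\tau_k^2+\mu_k)\qquad\text{or}\qquad 0<E_k^\theta\le C\|g_k\|. \tag{16}$$

In the second case, concavity gives

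$$\alpha_kE_k\le CE_k^{1-2\theta}(E_k-E_{k+1})\le C(E_k^{2-2\theta}-E_{k+1}^{2-2\theta}).$$

Hence $\eta_k=E_k+\tau_k^2+\varepsilon_k$ is a nonincreasing null sequence with

$$\sum_{k\in\mathcal J}\alpha_k\eta_k<\infty. \tag{17}$$

For $k\in\mathcal J$, let $l$ be the first index with $\alpha_k+\dots+\alpha_l\ge1$. Some $j\in[k,l]$ has $\|g_j\|^2\le E_k/\varrho$. By the Cauchy–Schwarz inequality, $\|x_j-x_k\|\le(E_k/\varrho)^{1/2}+\varepsilon_k$. As the spaces are nested, $\|P_k\nabla f(x_j)\|\le\|g_j\|$, and so $\|g_k\|\le\|g_j\|+C\|x_j-x_k\|$. With (8) we get

$$\|\nabla f(x_k)\|^2+\|d_k\|^2\le C\eta_k\quad\text{for }k\in\mathcal J. \tag{18}$$

Put $y_k=\Phi(x_k)$ and $\gamma_k=\|\nabla f(y_k)\|$. We have $\Phi'(x)=\Pi(x)+O(\|\nabla f(x)\|)$. For $k,k+1\in\mathcal J$, estimates (9) and (18) therefore yield

$$y_{k+1}-y_k=-\alpha_k\big(\Pi(x_k)g_k+O(\eta_k)\big),\qquad\nabla f(y_k)=\Pi(x_k)g_k+O(\eta_k).$$

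By Taylor's formula and the choice of $U'$,

$$f(y_{k+1})-f(y_k)\le-\tfrac34\alpha_k\gamma_k^2+C\alpha_k(\gamma_k\eta_k+\eta_k^2)\le\frac{\alpha_k}{2}(C\eta_k^2-\gamma_k^2).$$

Thus (6) holds with a fixed multiple of $\eta_k$.

Along $\mathcal J$ we have $f(y_k)\to f_*$, $y_k-x_k\to0$ and $x_{k+1}-x_k\to0$. By Lemma 1 and (17), there are numbers $\delta_k\to0$ such that $\|x_{l+1}-x_k\|\le\delta_k$ whenever $k,\dots,l\in\mathcal J$. Once $k$ is large and $x_k$ is close to $x_*$, the iterates can no longer leave $U'$. They then form a Cauchy sequence. ∎

The iterates in Theorem 1 may have infinite length, so the usual finite length arguments cannot prove it. Take $f(x)=\frac12\|x-z\|^2$ on $\ell^2$ with $z_j=1/((j+2)\log(j+2))$, add one coordinate per iteration, and let $\alpha_k=1$. Then $x_{k+1}=P_kz$, and (4) holds with $\tau_k=\|Q_kz\|$, but $\sum z_j=\infty$.

## 3. Step size rules

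In practice the objective is discretized as well. Let $f^k:X_k\to\mathbb R$ be differentiable and $d_k=-\nabla f^k(x_k)$. Let $S$ be a convex set containing all iterates and trial points. We assume that $\nabla f$ and $\nabla f^k$ have Lipschitz constant $L$ on $S$ and $S\cap X_k$, respectively, and that

$$\|\nabla f^k(x)-P_k\nabla f(x)\|\le\varepsilon_k\quad\text{on }S\cap X_k \tag{19}$$

with nonincreasing $\varepsilon_k$.

Given $\beta,\varrho\in(0,1)$ and $\nu_k\ge0$, the nonmonotone Armijo rule of Sachs and Sachs (2011) takes the largest $\alpha_k\in\{\alpha_{max}\beta^l:l\ge0\}$ with

$$f^k(x_k+\alpha_kd_k)\le f^k(x_k)-\varrho\alpha_k\|d_k\|^2+\nu_k.$$

For $f^k=f|_{X_k}$, the rule of Zhang and Hager (2004) is the case $\nu_k=c_k-f(x_k)$. Here $c_0=f(x_0)$ and $c_{k+1}=c_k+(f(x_{k+1})-c_k)/q_{k+1}$, and averaging parameters at most $\eta_{max}<1$ give $1\le q_k\le1/(1-\eta_{max})$.

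**Theorem 2** *The iterates converge to any elliptic cluster point with approximation errors $\tau_k$ in each of the following cases.*

*(a) The steps are predetermined, $\limsup\alpha_k<2/L$, $\sum\alpha_k=\infty$ and $\sum\alpha_k(\tau_k^2+\varepsilon_k)<\infty$.*

*(b) The nonmonotone Armijo rule is used and $\sum(\tau_k^2+\varepsilon_k+k\nu_k)<\infty$.*

*(c) The Zhang–Hager rule is used with $\eta_{max}<1$ and $f^k=f|_{X_k}$, and $\sum\tau_k^2<\infty$.*

*Proof.* We verify the hypotheses of Theorem 1. In case (a), Taylor's formula, (19) and Young's inequality give, for large $k$ and some $\varrho'>0$,

$$f(x_{k+1})-f(x_k)\le\alpha_k\langle g_k,d_k\rangle+\tfrac L2\alpha_k^2\|d_k\|^2\le-\varrho'\alpha_k\|g_k\|^2+C\alpha_k\varepsilon_k^2.$$

So (14) and (15) hold with $\mu_k=C\sum_{j\ge k}\alpha_j\varepsilon_j^2=O(\varepsilon_k)$.

In case (b), every trial step up to $2(1-\varrho)/L$ is accepted, so $\alpha_k$ is bounded away from zero. The mean value theorem for $f-f^k$ on $X_k$ gives

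$$f(x_{k+1})-f(x_k)\le-\varrho\alpha_k\|d_k\|^2+\alpha_k\varepsilon_k\|d_k\|+\nu_k\le-\tfrac\varrho4\alpha_k\|g_k\|^2+C\varepsilon_k^2+\nu_k.$$

Take $\mu_k=\sum_{j\ge k}(C\varepsilon_j^2+\nu_j)$, which is summable.

In case (c), $c_k-c_{k+1}\ge(1-\eta_{max})\varrho\alpha_k\|g_k\|^2$. As Sachs and Sachs (2011, Section 6) observe, $\nu_{k+1}=(q_{k+1}-1)(c_k-c_{k+1})$ is nonnegative and summable. The steps are again bounded away from zero, and we take $\mu_k=\nu_k$. ∎

## 4. Other directions and residual based refinement

A slightly stronger condition allows general directions in $X_k$, such as quasi-Newton directions with uniformly bounded and uniformly positive matrices.

**Theorem 3** *Assume (13), (14) and $\|d_k\|\le C\|g_k\|$. Let $x_*$ be an elliptic cluster point with approximation errors $\tau_k$. Suppose that, for some $q>1$, either*

*(a) $\tau_k^2+\mu_k=O(k^{-q})$, or*

*(b) $\tau_k^2+\mu_k\le C\|g_k\|^q$ for all $k$.*

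*Then $\sum\|x_{k+1}-x_k\|<\infty$ and $x_k\to x_*$.*

*Proof.* With the notation of Theorem 1, it suffices to show $\sum_{k\in\mathcal J}\alpha_k\|g_k\|<\infty$. The alternative (16) still holds. Indices of the second kind contribute a finite amount, since for them

$$\alpha_k\|g_k\|\le CE_k^{-\theta}(E_k-E_{k+1})\le C(E_k^{1-\theta}-E_{k+1}^{1-\theta}).$$

In case (b), estimate (10) shows that all indices with $g_k\ne0$ are of this kind if $\theta$ is replaced by $\max\{\theta,1/q\}$.

In case (a), consider the indices of the first kind in $[2^i,2^{i+1})$ and let $k$ be the smallest one. By the Cauchy–Schwarz inequality they contribute at most $(\alpha_{max}2^iE_k/\varrho)^{1/2}=O(2^{i(1-q)/2})$. This is summable in $i$. ∎

Case (b) covers monotone methods which refine whenever the discrete gradient falls below a tolerance. The tolerance may be as small as $\tau_k^p$ for any $p<2$, whatever the exponent in (5).

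## 5. Problems of optimal control type

We say that $f$ is of **optimal control type** if $X$ is separable and infinite-dimensional,

$$\nabla f(x)=x-K(x),$$

and the set $\{K(x),\,K'(x)v:\ x\in B,\ \|v\|\le1\}$ is relatively compact for each ball $B$. Up to scaling, this is the structure of a reduced objective with a quadratic control cost, where $K$ is given by the adjoint state.

Let $\tau_k$ be a positive nonincreasing null sequence. The spaces (1) have **accuracy $\tau_k$** if for each ball $B$ there is $C$ with

$$\|Q_kK(x)\|+\|Q_kK'(x)\|\le C\tau_k\quad\text{for }x\in B. \tag{20}$$

**Corollary 1** *Let $f$ be of optimal control type and let the spaces have accuracy $\tau_k$. In Theorems 1–3, the assumption on the cluster point may then be replaced by boundedness of the iterates.*

*Proof.* By Lemma 3, $g_k\to0$ along a subsequence. Since $x_k=g_k+K(x_k)-Q_kK(x_k)$, a cluster point exists. It is elliptic because $K'$ is compact. Near it we have $\|H\Pi\|\le1/2$. The identity $\Pi=K'\Pi+\Pi H\Pi$ then gives $\|Q_k\Pi\|\le2\|Q_kK'\|$. Together with $m=K(m)+\Pi_*\nabla f(m)$, this proves (7). ∎

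For $x\in X_k$, the gradient error $\nabla f^k(x)-\nabla f(x)$ is the orthogonal sum of the error in (19) and $Q_kK(x)$. Condition (3) treats both parts alike, whereas in (15) the second part is squared.

For example, let the controls be piecewise constant on nested meshes with convex cells of diameter at most $h_k$. If $K$ and $K'$ are bounded from $L^2$ into $H^1$ on bounded sets, Poincaré's inequality gives $\tau_k=h_k$. If the discrete adjoint state has the usual error $\varepsilon_k=O(h_k^2)$, our condition is $\sum\alpha_kh_k^2<\infty$, in place of $\sum\alpha_kh_k<\infty$.

## 6. The drift along a set of minimizers

From now on $f$ is of optimal control type and the iterates are given by (2). We write $B_r$ for the closed ball of radius $r$ around a local minimizer $z$, and $P_T$ for the orthogonal projection onto a subspace $T$.

We call $z$ **regular** if $Z=\{x:f(x)=f(z)\}$ is near $z$ a $C^1$ manifold of finite positive dimension, and its tangent space $T$ at $z$ satisfies

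$$\|P_T\nabla f(x)\|=o(\|\nabla f(x)\|)\quad\text{as }x\to z. \tag{21}$$

Since $\nabla f$ vanishes on $Z$ near $z$, we have $K(z)=z$ and $H(z)T=0$, that is, $P_TK'(z)=P_T$.

**Lemma 4** *Let $f$ be coercive, and let $x_*$ be a local minimizer which is not isolated in its level set. Every neighborhood of $x_*$ contains a regular local minimizer $z$ with $z\notin T$.*

*Proof.* The function $\phi(v)=f(m(v))$ is analytic on a small ball in $N$, and $\nabla\phi(v)=\nabla f(m(v))$. Near $x_*$, the level set of $f$ is the image of $Z_0=\{\phi=f_*\}$ under the embedding $m$.

We use the existence of Thom stratifications (Kurdyka and Parusiński, 1994; Loi, 1998). A smaller ball has a finite $C^2$ stratification, compatible with $Z_0$, with the following property. If $\Sigma\subset Z_0$ is a stratum and $e$ is tangent to $\Sigma$ at $v_0$, then $\langle\nabla\phi(v),e\rangle=o(\|\nabla\phi(v)\|)$ as $v\to v_0$. Thom's condition gives this on the open strata, and it extends by continuity.

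Choose $\Sigma\subset Z_0$ of maximal dimension. It has positive dimension and is open in $Z_0$. Let $z=m(v_0)$ with $v_0\in\Sigma$, and let $\zeta=m'(v_0)e$ be a tangent vector. Then $\zeta-e\in N^\perp$ and $H(z)\zeta=0$. With $v=\Pi_*(x-x_*)$ we obtain, as $x\to z$,

$$\langle\nabla f(x),\zeta\rangle=\langle\nabla\phi(v),e\rangle+o(\|x-m(v)\|).$$

By (12) this is $o(\|\nabla f(x)\|)$. Hence all points of $m(\Sigma)$ are regular.

If each of them lay in its own tangent space, $m(\Sigma)$ would contain a nonconstant solution of $\dot z=z$, and so a line segment. By analyticity, $f$ would be constant on the whole line. This contradicts coercivity. ∎

The next lemma shows that, along $Z$, the iterates approximately perform steepest descent for $\frac12\|Q_kx\|^2$, which is half the squared approximation error.

**Lemma 5** *Let $z$ be regular, let $\theta$ be its exponent in (5), and let $L\ge1$ be a Lipschitz constant of $\nabla f$ near $z$. There is $C_*$ such that the following holds for each $\omega\in(0,1)$ and all sufficiently small $r$. Let $x_k,\dots,x_l\in B_{r/2}$. For $k\le j<l$, let $\alpha_j\le1/L$ and let the nonincreasing numbers $\sigma_j\in(0,r/2]$ satisfy*

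$$\|Q_jK(x)\|\le\sigma_j,\quad\|Q_jK'(x)\|\le\sigma_j,\quad\|Q_j(K'(x)-K'(z))\|\le\omega\sigma_j\quad\text{on }B_r. \tag{22}$$

*Then*

$$\Big\|P_T(x_l-x_k)+\sum_{j=k}^{l-1}\alpha_jP_TQ_jz\Big\|\le C_*\omega\sum_{j=k}^{l-1}\alpha_j\sigma_j^2+C_*\big(\sigma_k+f(x_k)-f(z)\big)^{1-\theta}. \tag{23}$$

*Proof.* Take $r\le\omega$ so small that Lemma 1 applies on $B_r$, and that $f\ge f(z)$ and $\|P_T\nabla f\|\le\omega\|\nabla f\|$ there. Let $A$ be an average of the self-adjoint operators $K'$ over points of $B_r$. Write $AQ_jK(x)=(Q_jA)^*Q_jK(x)$ and note that $\|Q_j(K(x)-z)\|\le r\sigma_j$. Then (22) gives, for $x\in B_r$,

$$\|AQ_jK(x)\|\le\sigma_j^2,\qquad\|P_TAQ_jK(x)-P_TQ_jz\|\le2\omega\sigma_j^2. \tag{24}$$

The iteration reads $x_{j+1}=(1-\alpha_j)x_j+\alpha_jP_jK(x_j)$. Starting from $y_k=x_k$, $\eta_k=\sigma_k^2$ and $a_k=0$, define

$$\begin{aligned}
y_{j+1}&=(1-\alpha_j)y_j+\alpha_jK(x_j),\\
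\eta_{j+1}&=(1-\alpha_j)\eta_j+\alpha_j\sigma_j^2,\\
a_{j+1}&=(1-\alpha_j)a_j+\alpha_jP_TQ_jz.
\end{aligned}$$

With the weights $w_{ij}=\alpha_i\prod_{i<s<j}(1-\alpha_s)$, whose sum over $i$ is at most one,

$$y_j-x_j=\sum_{i=k}^{j-1}w_{ij}Q_iK(x_i).$$

Hence $\|y_j-x_j\|\le\sigma_k$ and $y_j\in B_r$.

Put $p_j=K(y_j)-K(x_j)$. This equals $A(y_j-x_j)$ for an average $A$, so (24) yields $\|p_j\|\le\eta_j$ and $\|P_Tp_j-a_j\|\le2\omega\eta_j$. Moreover,

$$y_{j+1}=y_j-\alpha_j(\nabla f(y_j)+p_j).$$

Since $\alpha_j\le1/L$, this implies (6). By induction $\eta_j\ge\sigma_j^2$, so $\eta_j$ is nonincreasing. Summing the recursions gives

$$\sum\alpha_j\eta_j\le\sigma_k^2+\sum\alpha_j\sigma_j^2,\qquad\sum\alpha_jP_TQ_jz-\sum\alpha_ja_j=a_l,$$

where $\|a_l\|\le\sigma_k^2$. The left side of (23) is therefore at most

$$\sigma_k+\sigma_k^2+2\omega\sum\alpha_j\eta_j+\omega\sum\alpha_j\|\nabla f(y_j)\|.$$

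Lemma 1, with $D_l\ge0$, bounds the last sum and gives (23). ∎

## 7. Necessity of the refinement condition

We first show that nested spaces can produce a drift in any direction, chosen anew on each level. For a hierarchy of spaces $Y_n$, let $Q^n$ be the projection onto $Y_n^\perp$.

**Lemma 6** *Let $T$ be a finite-dimensional subspace and $z\notin T$. There is $C_1$ with the following property. Let $\mathcal K\subset X$ be compact, $\epsilon>0$, and $n_0$ sufficiently large. For any vectors $b_n\in T$ with $\|b_n\|\le1/2$, $n\ge n_0$, there are nested finite-dimensional spaces $Y_n$ with*

$$P_TQ^nz=4^{-n}b_n,\qquad\|Q^nw\|\le C_12^{-n}(\|w\|+\epsilon)\quad\text{for }w\in\mathcal K. \tag{25}$$

*The space $Y_n$ does not depend on $b_{n+1},b_{n+2},\dots$*

*Proof.* On $V=\mathbb Rz+T$, define positive self-adjoint operators $M_n$ by

$$\|M_n(\lambda z+\zeta)\|^2=4^{-n}\big(\lambda^2+2\lambda\langle b_n,\zeta\rangle+\|\zeta\|^2\big),\qquad\zeta\in T.$$

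The bracket lies between $\frac12$ and $\frac32$ times $\lambda^2+\|\zeta\|^2$. Hence $\|M_n\|\le C_12^{-n}$, $\|M_n^{-1}\|\le C_12^n$, and $A_n=M_{n+1}M_n^{-1}$ has norm at most one. Put $M_{n_0-1}=I$. For large $n_0$, also $\|A_{n_0-1}\|\le1$.

We construct isometries $J_n:V\to X$ and increasing finite-dimensional spaces $W_n\supset V+J_nV$. Let $J_{n_0-1}$ be the inclusion. Given $J_n$, choose $W_n$ so that $\operatorname{dist}(w,W_n)\le4^{-n}$ on $\mathcal K$. Then choose an isometry $\tilde J_n:V\to W_n^\perp$ and set

$$J_{n+1}=J_nA_n^*+\tilde J_n(I-A_nA_n^*)^{1/2}.$$

This is an isometry, and $J_{n+1}^*=A_nJ_n^*$ on $W_n$. Consequently $J_n^*=M_n$ on $V$, and the spaces $Y_n=W_n\cap\ker J_n^*$ are nested.

We have $Q^n=J_nJ_n^*+I-P_{W_n}$. For $\zeta\in T$ this gives $\langle Q^nz,\zeta\rangle=\langle M_nz,M_n\zeta\rangle=4^{-n}\langle b_n,\zeta\rangle$. For $w\in\mathcal K$,

$$\|M_{n+1}^{-1}J_{n+1}^*w-M_n^{-1}J_n^*w\|\le C_12^{n+1}4^{-n}.$$

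Thus $\|M_n^{-1}J_n^*w\|\le\|w\|+C2^{-n_0}$. Since $\|Q^nw\|\le\|J_n^*w\|+4^{-n}$, the second part of (25) follows for large $n_0$. ∎

**Theorem 4** *Let $f$ be analytic, coercive and of optimal control type, with a nonisolated local minimizer $x_*$. Let $L\ge1$ be a Lipschitz constant of $\nabla f$ near $x_*$. Let $\alpha_k>0$ with $\limsup\alpha_k<1/L$, and let $\tau_k$ be a positive nonincreasing null sequence with*

$$\sum_k\alpha_k\tau_k^2=\infty.$$

*Then there are spaces (1) of accuracy $\tau_k$ and a starting point for which the iterates (2) stay in a prescribed neighborhood of $x_*$ and do not converge.*

*Proof.* We choose the constants, then the refinement schedule, and finally the vectors $b_n$.

*Constants.* Take $z$ close to $x_*$ from Lemma 4. Let $\mathcal K$ be a compact set containing $K(x)$, $K'(x)v$ and $(K'(x)-K'(z))v$ for $x\in B_1$, $\|v\|\le1$. Let it also contain a small positive multiple of the corresponding set for each of $B_2,B_3,\dots$, and a null sequence with dense span. Put $C_2=C_1(1+\max_{\mathcal K}\|w\|)$, and fix $\omega\in(0,1)$ with $9C_*C_2^2\omega\le1/8$.

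Choose $r$ so small that Lemma 5 applies, that $\|K'(x)-K'(z)\|\le\omega/2$ on $B_r$, and that $\|x-z\|\le2\|P_T(x-z)\|$ on $Z\cap B_r$. We also require that $B_{2r}$ lies in the prescribed neighborhood, and that $f\ge f(z)$ and the Lipschitz bound hold there. Put $\delta=r/16$.

There is $\kappa>0$ such that all $x\in B_r$ with $f(x)\le f(z)+\kappa$ satisfy

$$\|\nabla f(x)\|\le\delta,\qquad\|x-z\|\le2\|P_T(x-z)\|+\delta. \tag{26}$$

Indeed, $\|\nabla f(x)\|^2\le2L(f(x)-f(z))$ on $B_r$. Since $x=K(x)+\nabla f(x)$, every minimizing sequence in $B_r$ has a subsequence converging to a point of $Z$.

*Schedule.* Let $\alpha_k\le1/L$ for $k\ge k_0$, and put

$$t_k=\alpha_0+\dots+\alpha_k,\qquad\chi_k=\min\{\tau_k^2,\ \delta/(2t_k)\}.$$

Then $\sum\alpha_k\chi_k=\infty$. Otherwise monotonicity would give $t_k\chi_k\to0$, and hence $\chi_k=\tau_k^2$ for large $k$, a contradiction.

Let $n(k)=n_0$ for $k<k_0$. For $k\ge k_0$, let $n(k)$ be the least $n>n_0$ with $4^{-n}\le\chi_k$. The weights $\lambda_n=4^{-n}\sum_{n(k)=n}\alpha_k$ of the levels $n>n_0$ satisfy $\lambda_n\le\delta/2$ and $\sum\lambda_n=\infty$.

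We use $X_k=Y_{n(k)}$, with $Y_n$ from Lemma 6 for $\epsilon=\omega/2$. For every choice of the $b_n$, these spaces satisfy (1) and (20), and (22) holds with $\sigma_k=C_22^{-n(k)}$.

Set $b_{n_0}=0$ and $x_0=z-Q^{n_0}z$. As $n_0\to\infty$, the points $x_0,\dots,x_{k_0}$ tend to $z$. We fix $n_0$ so large that they lie in $B_\delta$, that $\sigma_0\le r/2$ and $f(x_{k_0})\le f(z)+\kappa$, and that the last term of (23) is at most $\delta/8$ for $k=k_0$. The last two bounds persist while the iterates stay in $B_r$, because the function values then decrease.

*Steering.* Write $w_k=P_T(x_k-z)$. Suppose that the levels constructed so far have produced $x_k\in B_{7\delta}$ with $\|w_k\|\le2\delta$, as is the case for $k=k_0$. Let $a\in T$ with $\|a\|=\delta$. On the following levels use

$$b_n=b=\frac{w_k-a}{8\delta},$$

until their total weight first reaches $8\delta$. It is then at most $8\delta+\delta/2$.

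Let $x_l$ be produced in this phase and put $s_l=\sum_{j=k}^{l-1}\alpha_j4^{-n(j)}$. If $x_k,\dots,x_{l-1}\in B_{7\delta}$, then $x_l\in B_{8\delta}=B_{r/2}$ by (26). From (23) and (25),

$$\|w_l-(w_k-s_lb)\|\le9\delta C_*C_2^2\omega+\delta/8\le\delta/4.$$

The point $w_k-s_lb$ is within $\delta/4$ of the segment from $w_k$ to $a$. Hence $\|w_l\|\le3\delta$, and (26) gives $x_l\in B_{7\delta}$. By induction this holds throughout the phase.

At the end of the phase $\|w_l-a\|\le\delta/2$, so a new phase can start. Alternating the targets $a$ and $-a$, we obtain a sequence which does not converge. ∎

Corollary 1 and Theorem 4 together give a characterization.

**Corollary 2** *Let $f$ be as in Theorem 4, let $0<\alpha_k\to0$ with $\sum\alpha_k=\infty$, and let $\tau_k$ be a positive nonincreasing null sequence. Then (4) holds if and only if, for all spaces of accuracy $\tau_k$, every bounded sequence (2) converges.*

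## 8. Control of a harmonic oscillator

The spaces in Theorem 4 are tailored to the problem. The same effect occurs for an ordinary discretization. We bring an oscillator close to a prescribed energy by minimizing, over $u\in L^2(0,1)$,

$$f(u)=\tfrac12\|u\|^2+\big(\dot y(1)^2+\pi^2y(1)^2-1\big)^2,\qquad\ddot y+\pi^2y=u,\quad y(0)=\dot y(0)=0.$$

With $V=\operatorname{span}\{\cos\pi s,\sin\pi s\}$, variation of constants gives

$$f(u)=\tfrac12\|u\|^2+\tfrac14(\|P_Vu\|^2-2)^2,\qquad K(u)=(2-\|P_Vu\|^2)P_Vu.$$

The stationary points are $0$, where $f=1$, and the circle of minimizers $\sqrt2\cos(\pi s-\varphi)$.

Let $Y_n$ be spanned by the first $n$ Haar functions. For $n=2^i(1+\xi)$ with $0\le\xi<1$, these are the step functions on the uniform grid with $2^i$ cells, after the cells in $[0,\xi]$ have been bisected.

**Theorem 5** *Apply (2) to this problem with $X_k=Y_{n(k)}$ and $f(x_0)<1$. Let $0<\alpha_k\le1/5$, $t_k=\alpha_0+\dots+\alpha_k\to\infty$ and $p>0$.*

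*(a) If $n(k)$ is nondecreasing and $n(k)/t_k^p$ has a finite positive limit, the iterates converge if and only if $p>1/2$.*

*(b) Let $0<c<\pi/32$ and $x_0\in Y_{n(-1)}$. If $n(k)$ is the least $n\ge n(k-1)$ with $\|P_{Y_n}\nabla f(x_k)\|\ge c\,n^{-p}$, the iterates converge if and only if $p<2$.*

*Proof.* The ball $\|u\|^2\le2$ contains $x_0$ and is invariant under $K$, hence under (2). On it $\|H\|\le5$. So (14) holds with $\varrho=1/2$ and $\mu_k=0$.

In (b), the iterates are nonzero step functions and therefore not stationary. Thus $n(k)$ is well defined, and it tends to infinity because $\liminf\|g_k\|=0$.

Since $\|Q^nv\|\le C\|v\|/n$ on $V$, the spaces have accuracy $1/n(k)$. Both convergence statements follow from Corollary 1, through Theorem 1 in (a) and Theorem 3(b) in (b).

Conversely, suppose that $x_k\to z$. By Lemma 3, $z=\sqrt2\cos(\pi s-\varphi)$ for some $\varphi$. The unit tangent is $\zeta=\sqrt2\sin(\pi s-\varphi)$. The identity $P_V\nabla f(u)=(\|P_Vu\|^2-1)P_Vu$ shows that $z$ is regular. For any $\omega$, condition (22) holds on a small ball with $\sigma_k=C/n(k)$, where $C$ does not depend on $\omega$.

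A cell of length $h$ contributes $\frac{h^2}{12}\int z'\zeta'\,ds+O(h^4)$ to $\langle Q^nz,\zeta\rangle$, the integral being taken over the cell. Since $z'\zeta'=-\pi^2\sin(2\pi s-2\varphi)$, we get

$$\langle Q^nz,\zeta\rangle=4^{-i}\psi(\xi)+O(8^{-i}),\qquad\psi(\xi)=\frac{\pi}{32}\big(\cos2\varphi-\cos(2\pi\xi-2\varphi)\big). \tag{27}$$

For every $\varphi$ we have $\max|\psi|\ge\pi/32$.

In case (a) with $p\le1/2$, choose an interval $[\xi_1,\xi_2]\subset(0,1)$ of positive length on which $\psi$ has one sign and $|\psi|\ge\pi/64$. Consider the consecutive indices $k$ with $1+\xi_1\le2^{-i}n(k)\le1+\xi_2$. Let $\Lambda_i$ be $4^{-i}$ times the sum of their step sizes. For large $i$ we have $\Lambda_i\ge4^{-i}2^{i/p}/C\ge1/C$. On these indices, (23), (27) and $x_k\to z$ give

$$\big(\pi/64-o(1)\big)\Lambda_i\le C\omega\Lambda_i+o(1).$$

This is impossible for small $\omega$.

In case (b) with $p\ge2$, each large $n$ is rejected at some iterate $x\in Y_n$, and these iterates tend to $z$. Then $g=P_{Y_n}\nabla f(x)$ satisfies $\|g\|<c\,n^{-2}$. At $\tilde x=x+Q^nK(x)$ we have $\nabla f(\tilde x)=g-AQ^nK(x)$ with an average $A$ of $K'$. By (21) and (24),

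$$|\langle Q^nz,\zeta\rangle|\le(1+\omega)\|g\|+C\omega n^{-2}.$$

As $\omega$ is arbitrary, $\limsup n^2|\langle Q^nz,\zeta\rangle|\le c<\pi/32$. This contradicts (27). ∎

## 9. Conclusions

For analytic problems with an elliptic cluster point, Galerkin steepest descent converges when the squared approximation errors, weighted by the step sizes, are summable. This holds for predetermined steps and, under the conditions of Theorem 2, for nonmonotone line searches. For a coercive problem of optimal control type with a nonisolated local minimizer and small steps, no weaker condition on the accuracy suffices for all nested spaces. A particular hierarchy may behave better, and we do not claim that our condition on the perturbations $\nu_k$ is sharp. In the oscillator example, discrete problems of mesh size $h$ may be solved to a tolerance $h^p$ for every $p<2$, while for $p>2$ the computed controls have no limit.
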